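# Reading Information Inequalities from Latent Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information inequalities test causal graphs with hidden variables without assumptions on the mechanisms. Known graphical rules for deriving them are only sufficient, and the general-purpose method is exponential and incomplete. We give complete, polynomial-time criteria for every directed acyclic graph (DAG). First, we prove a max-flow min-cut theorem for conditional mutual information. Under integer bit budgets on the variables, the largest possible value of $I(X_A;X_B\mid X_C)$ equals the cost of a cheapest trek separator. Second, we characterize all valid inequalities that bound a nonnegative combination of mutual informations with one reference set. This class contains the standard entropic instrumental, monogamy and common-ancestor inequalities. As consequences, we obtain the optimal form of a known bound on collider bias, and we answer, for DAGs, a question of Sullivant, Talaska and Draisma on what trek separation implies for non-Gaussian distributions.

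## 1 Introduction

A causal graph restricts the dependence among its variables. The d-separation criterion tells us exactly when $I(X_A;X_B\mid X_C)$ must vanish [1]. When some variables are hidden, there may be no observed independence at all, yet the graph still limits how *large* the dependence can be. For example, an instrument $Z$ for a treatment $X$ with outcome $Y$ satisfies $I(Z;X,Y)\le H(X)$ [2]. Such inequalities can falsify a graph and bound the size of an unobserved mediator. This leads to the following question.

> *Exactly which upper bounds on mutual information does a causal graph imply, and can they be read from the graph efficiently?*

Existing answers are partial. Chaves et al. [2] derive inequalities from a linear program with one variable per subset of vertices. It has exponential size and is incomplete in general [3]. Steudel and Ay [4] and Fritz [5] give inequalities based on common ancestors. Finkelstein et al. [6] give inequalities based on e-separation. These graphical rules do not decide whether a proposed inequality is valid for a given graph.

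We start from an idea that Kong et al. [7] use for a different task, the identification of concept hierarchies. In linear Gaussian models, the rank of a covariance block counts the variables in a smallest trek separator [8]. Kong et al. propose that the same separators govern discrete nonlinear models once one counts *states* instead of variables. They express this through nonnegative rank. That formula does not hold in general (Section 6), and we do not use it. We show that the underlying idea is exactly right for mutual information.

Our contributions are the following.

- We determine the largest conditional mutual information that a DAG permits under integer information budgets (Theorem 4.2). The upper bound holds for arbitrary discrete or continuous variables.
- We give a necessary and sufficient criterion, checkable in polynomial time, for all single-reference inequalities (Theorem 4.5).
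- We improve the inequality $I(X_A;X_B\mid X_C)\le H(X_C)$ of [6] to its optimal form for every graph (Corollary 5.1).
- Sullivant, Talaska and Draisma [8] close their paper by asking whether trek separation constrains distributions of non-Gaussian variables, particularly discrete ones. We give such constraints with optimal constants (Section 6).

## 2 Related Work

**Constraints from hidden variables.** Pearl [9] introduced the instrumental inequality, and Evans [10] generalized it through e-separation. Our Theorem 6.2 adapts their argument by intervening on a different set on each side. The inflation hierarchy [11] converges to the set of compatible distributions, but it does not give an efficient test for inequalities over all alphabets. Ay [12] bounds multi-information by entropies of common causes.

**Rank constraints.** Trek separation was introduced in [8] and extended to partially nonlinear models by Spirtes [13]. Kong et al. [7] consider probability tables, and Li et al. [14] consider Hessians. Our constraints are inequalities and place no restriction on the mechanisms.

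**Network information theory.** Our extremal models are multicast network codes [15], and Lemma A3 is the construction of Jaggi et al. [16]. Our upper bounds use two familiar devices. The first is that public discussion cannot increase the conditional mutual information between two parties [17]. The second is to split an entropy into per-vertex rates by the chain rule [4, 18]. What is new is that these bounds and codes match on every causal graph.

## 3 Causal Models and Information Loads

**Data-generating process.** Let $G=(V,E)$ be a DAG with a fixed topological order. A *model* is a family $(X_v)_{v\in V}$ of random variables on standard Borel spaces such that each $X_v$ is independent of the earlier variables $X_{<v}$ given its parents $X_{\mathrm{pa}(v)}$. Hidden variables are ordinary vertices. Information is measured in bits and may be infinite. We set $H(X)=I(X;X)$ and $0\cdot\infty=0$.

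A model is *linear over $\mathbb F_q$* if each $X_v$ is a vector that depends linearly on $X_{\mathrm{pa}(v)}$ and on a private uniform vector $Z_v$.

**Gates and loads.** Each vertex $v$ has an input gate $v^-$ and an output gate $v^+$. We write $\Gamma$ for the set of gates and $S^+=\{v^+:v\in S\}$. A model puts the following *loads* on the gates:

$$\ell(v^-)=I(X_v;X_{\mathrm{pa}(v)}),\qquad \ell(v^+)=H(X_v).$$

A variable with $N$ states has output load at most $\log N$. A noisy continuous variable has infinite output load, but its input load can be finite. For a function $g$ and a set $L$, we write $g(L)$ for the sum of $g$ over $L$.

**Objectives.** Given $G$, we want to:

1. find the largest value of $I(X_A;X_B\mid X_C)$ under budgets on the loads;
2. decide which linear bounds on several mutual informations hold in every model.

## 4 Characterization of Information Inequalities

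**Additional notation.** The *gate graph* has an arc $v^-\to v^+$ for each vertex and an arc $u^+\to v^-$ for each edge $u\to v$. A *route* from $v$ to $S\subseteq V$ is a directed path from $v^+$ to a gate in $S^+$. It may consist of one gate. For $L\subseteq\Gamma$, let

$$U(L,S)=\{v\in V:\text{ some route from $v$ to $S$ avoids } L\}.$$

### 4.1 Conditional Mutual Information

**Remarks on the problem.** Ordinary vertex cuts give the wrong answer. Conditioning opens paths through colliders, and one variable can carry information toward $A$ and toward $B$ at once. We therefore need a separate cut for each side.

**Definition 4.1 (Separators).** Fix $A,B,C\subseteq V$. A pair $(L,R)$ of gate sets is a *separator* if

$$U(L,A\cup C)\cap U(R,B\cup C)=\emptyset .$$

Every gate of $C^+$ then lies in $L$ or $R$, so $n_{L,R}=\mathbf 1_L+\mathbf 1_R-\mathbf 1_{C^+}$ is nonnegative. For $b:\Gamma\to[0,\infty]$, define

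$$\tau(b)=\min_{(L,R)}\ \sum_{\gamma\in\Gamma} n_{L,R}(\gamma)\,b(\gamma),$$

where the minimum is over separators.

When $L$ and $R$ contain only output gates, we identify them with vertex sets. The condition then says precisely that $(L,R)$ *t-separates* $A\cup C$ from $B\cup C$ in the sense of [8].

**Theorem 4.2 (Max-Flow Min-Cut for Conditional Mutual Information).**

1. Every model satisfies $I(X_A;X_B\mid X_C)\le\tau(\ell)$.
2. Let $b:\Gamma\to\{0,1,2,\dots,\infty\}$. If $\tau(b)<\infty$, some linear model over $\mathbb F_2$ has $\ell\le b$, at most $2^{b(v^+)}$ states at each $v$, and $I(X_A;X_B\mid X_C)=\tau(b)$. If $\tau(b)=\infty$, such models attain arbitrarily large values.

The value $\tau(b)$ is computed by one maximum flow.

**Example.** Let $s$ and $t$ be the parents of $d$. Let $a$ have parents $s,d$, and let $a'$ have parents $t,d$. The separator $L=R=\{d^+\}$ gives $I(X_a;X_{a'})\le 2H(X_d)$. The factor 2 is necessary. If $X_s,X_t$ are fair bits and $X_d=X_s\oplus X_t$, then both $a$ and $a'$ can output both bits.

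**Discussion.** When $A,B,C$ are disjoint and all budgets are positive, $\tau(b)=0$ is d-separation. For general state counts $N_v$, put $b(v^+)=\log N_v$ and $b(v^-)=\infty$. Rounding budgets down shows that, with $N_v^{\,n}$ states at each $v$, the optimum lies between $n\tau(b)-2|V|$ and $n\tau(b)$.

**Proof sketch.** Two observers learn variables in topological order, and the variables in $C$ are public. Their shared information grows only at gates of the separator. Conversely, a maximum flow tells us where to place independent bits. A network code then delivers all of them to both $A\cup C$ and $B\cup C$. The full proof is in Appendix A2.

### 4.2 Single-Reference Inequalities

**Remarks on the problem.** Different mutual informations compete for the same variables. Adding the bounds of Theorem 4.2 term by term therefore loses information.

**Definition 4.3 (Single-Reference Inequalities).** Let $T,S_1,\dots,S_m\subseteq V$ all contain a set $C$, possibly empty. A *single-reference inequality* has the form

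$$\sum_{j=1}^m\alpha_j\,I(X_T;X_{S_j})\ \le\ \beta H(X_T)+\theta H(X_C)+\sum_{\gamma\in\Gamma}w(\gamma)\ell(\gamma),\tag{1}$$

with all coefficients nonnegative.

Taking $S_j\subseteq T$ puts the joint entropy $H(X_{S_j})$ on the left. Taking $\theta=\sum_j\alpha_j-\beta$ gives the conditional form

$$\sum_j\alpha_j I(X_T;X_{S_j}\mid X_C)\le\beta H(X_T\mid X_C)+\sum_\gamma w(\gamma)\ell(\gamma).$$

When only observed variables occur in (1), it is a testable constraint.

**High-level description of our approach.** We show that every model is dominated by a system of flows, one for each $S_j$ and one for $T$. Every integer system of this kind is realized by a linear model. Validity therefore reduces to a linear program, whose dual is the following condition.

**Condition 4.4 (Prices).** Put $S_0=T$. There exist $\alpha_0\ge0$ and functions $x_j:V\to\mathbb R_{\ge0}$ and $y_j:\Gamma\to\mathbb R_{\ge0}$, for $j=0,\dots,m$, such that:

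- **(i) Routes.** $x_j(v)+y_j(p)\ge\alpha_j$ for every route $p$ from $v$ to $S_j$.
- **(ii) Sources.** $\sum_{j=0}^m x_j(v)\le\beta+\alpha_0$ for every vertex $v$.
- **(iii) Gates.** $\sum_{j=0}^m y_j(\gamma)\le w(\gamma)+\theta\,\mathbf 1_{C^+}(\gamma)$ for every gate $\gamma$.

**Theorem 4.5 (Complete Criterion).** Fix a prime power $q>m$. The following are equivalent.

1. Inequality (1) holds in every model in which $X_T$ takes finitely many values.
2. Inequality (1) holds in every linear model over $\mathbb F_q$.
3. Condition 4.4 holds.

Condition 4.4 is equivalent to the feasibility of a linear program with $O(m(|V|+|E|))$ variables and constraints. For rational coefficients, validity is thus decidable in polynomial time.

**Discussion.** The proof (Appendix A3) bounds information using only Shannon's basic inequalities. Hence non-Shannon inequalities are never needed for this class.

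The sign restriction cannot simply be dropped. With a complete DAG, $T=V$ and signed $\alpha_j$, the form (1) includes every linear entropy inequality. For those, linear models are not extremal [19], and the valid inequalities do not form a polyhedral cone [20].

## 5 Worked Examples

**Instruments.** Consider $z\to x\to y$ with a hidden common parent of $x$ and $y$. The separator $(\emptyset,\{x^+\})$ gives $I(X_z;X_x,X_y)\le H(X_x)$.

**Common ancestors.** Suppose that no vertex is an ancestor of more than $k$ of the vertices $v_0,\dots,v_m$, where each vertex counts as its own ancestor. Take all $\alpha_j=1$ and $y_j=0$, and let $x_j$ indicate the ancestors of $v_j$. This recovers the monogamy inequality [2, 5]

$$\sum_{j\ge1}I(X_{v_0};X_{v_j})\le(k-1)H(X_{v_0}).$$

**A triangle with a mediator.** Let each pair among $v_0,v_1,v_2$ share its own hidden root. Add a vertex $d$ that is a child of the three roots and a parent of each $v_j$. Take all $\alpha_j=1$ and $y_j=\mathbf 1_{\{d^+\}}$, and let $x_j$ indicate $v_j$ and its two hidden parents. Then

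$$I(X_{v_0};X_{v_1})+I(X_{v_0};X_{v_2})\le H(X_{v_0})+3H(X_d).$$

The constant 3 is optimal. Equality holds when the roots are fair bits, $X_d$ is their parity, and each $v_j$ outputs all three bits.

**Collider bias.** Let $A,B,C$ be disjoint. Let $\mathrm{an}_C(v)$ consist of $v$ and all vertices with a directed path to $v$ whose vertices other than $v$ lie outside $C$. Write $u\sim v$ if $\mathrm{an}_C(u)\cap\mathrm{an}_C(v)\neq\emptyset$. Let $k$ be the least integer for which there is a chain

$$a\sim c_1\sim\dots\sim c_k\sim a',\qquad a\in A,\quad c_i\in C,\quad a'\in B.$$

Thus $k$ counts the conditioned colliders that dependence must cross. The condition $k\ge1$ is e-separation of $A$ and $B$ after deleting $C$. Under it, Finkelstein et al. [6] prove $I(X_A;X_B\mid X_C)\le H(X_C)$.

**Corollary 5.1 (Optimal Collider Inequality).** Suppose $1\le k<\infty$. Every model with finite-valued $X_A$ and $X_C$ satisfies

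$$I(X_A;X_B\mid X_C)\le \frac{H(X_C)}{k}.$$

For every such graph and sets, the constant $1/k$ is optimal.

## 6 Interpretations of Trek Separation

**Ranks and bits.** The theorem of [8] concerns linear Gaussian models on $G$ with scalar variables. It states that the generic rank of the covariance block $\Sigma_{A,B}$ is the minimum of $|L|+|R|$ over pairs that t-separate $A$ from $B$.

**Corollary 6.1 (Gaussian Rank Equals Binary Capacity).** For disjoint $A,B,C$, the generic rank of the Gaussian partial covariance $\Sigma_{A,B\cdot C}$ equals the maximum of $I(X_A;X_B\mid X_C)$ over models on $G$ with binary variables.

*Proof.* By the Schur complement, the rank is $\operatorname{rank}\Sigma_{A\cup C,B\cup C}-|C|$. By [8], this equals $\tau(b)$ for $b(v^+)=1$ and $b(v^-)=\infty$. Apply Theorem 4.2. ∎

**Constraints on the distribution.** Trek separation also constrains the probabilities themselves.

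**Theorem 6.2 (Rank-One Domination).** Suppose the vertex sets $(L,R)$ t-separate $A$ from $B$. Let $X_L$ and $X_R$ take $N_L$ and $N_R$ values, with all other variables arbitrary. Then there are probability measures $Q$ and $Q'$ such that

$$P_{X_A,X_B}\le N_LN_R\;Q\otimes Q'.$$

The least constant for which all binary models on $G$ admit such a domination is $2^t$, where $t$ is the generic rank of $\Sigma_{A,B}$.

**Why nonnegative rank does not work.** The formula in [7] equates the nonnegative rank of the table $P_{X_A,X_B}$ with the state count of a smallest t-separator. Let $u_0,u_1,z$ be independent fair bits with a common child $c=u_z$. The sets $A=\{z,c\}$ and $B=\{u_0,u_1\}$ are t-separated by $(\{c\},\emptyset)$, which has two states.

The rows of the table are proportional to the four indicators $\mathbf 1[u_i=e]$, for $i,e\in\{0,1\}$. These span a space of dimension three. Small generic perturbations make the model positive and faithful while keeping the rank at least three. So the state count does not bound the number of rank-one terms. By Theorem 6.2, it bounds the mass of a single rank-one matrix lying above the table.

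## 7 Conclusion

Counting the states of trek separators gives an exact quantitative version of d-separation. Its fractional form decides every single-reference information inequality in polynomial time.

**Limitations.** We do not characterize the whole entropy cone of a causal graph. For state counts that are not powers of two, Theorem 4.2 determines the optimum only up to rounding. Cyclic graphs and graphs with undirected edges are not treated.

## Appendix

### A1 Flows and Three Lemmas

Let $r:V\to\mathbb R_{\ge0}$ and $g:\Gamma\to\mathbb R_{\ge0}$. A *flow to $S$* is a nonnegative weighting $\phi$ of the routes to $S$, subject to two capacity constraints:

- routes starting from $v$ have total weight at most $r(v)$;
- routes containing $\gamma$ have total weight at most $g(\gamma)$.

Let $|\phi|$ be the total weight and $f_S(r,g)$ its maximum. The max-flow min-cut theorem with vertex capacities gives

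$$f_S(r,g)=\min_{L\subseteq\Gamma}\big[g(L)+r(U(L,S))\big].\tag{2}$$

If $r$ and $g$ are integral, an integral flow attains the maximum.

Define $K(L,S)=U(L,S)\cup\{v:v^+\in L\}$. This union is disjoint and contains $S$. For a vertex set $K$, write $K_{<v}$ for its members that precede $v$.

**Lemma A1 (Local Bound).** In every model, each $v\in K=K(L,S)$ satisfies

$$I(X_v;X_{<v}\mid X_{K_{<v}})\le\ell\big(L\cap\{v^-,v^+\}\big).$$

*Proof.* By the chain rule and the Markov property, the left side is at most $I(X_v;X_{<v})=\ell(v^-)\le\ell(v^+)$. This settles the case in which $L$ contains a gate of $v$.

Otherwise $v\in U(L,S)$ and $v^-\notin L$. Let $u$ be a parent of $v$. Either $u^+\in L$, or a route from $v$ avoiding $L$ extends backward to $u$. Hence $\mathrm{pa}(v)\subseteq K_{<v}$, and the left side is zero. ∎

**Lemma A2 (Flows Dominate Models).** Let $C\subseteq T$, and consider a model with finite-valued $X_T$. There are finite $r,g\ge0$ with $g\le\ell$, $r(V)=H(X_T)$ and $g(C^+)=H(X_C)$, such that

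$$I(X_T;X_S)\le f_S(r,g)\qquad\text{for every } S\supseteq C.$$

*Proof.* Set

$$r(v)=I(X_T;X_v\mid X_{<v}),\qquad g(c^+)=H(X_c\mid X_{C_{<c}})\quad(c\in C).$$

On all other gates, set $g(\gamma)=\min\{\ell(\gamma),H(X_T)\}$. Then $g\le\ell$, and the two identities follow from the chain rule.

By (2), it suffices to prove $I(X_T;X_S)\le g(L)+r(U(L,S))$ for each $L$. This is immediate if some $\gamma\in L$ has $g(\gamma)=H(X_T)$. We may therefore assume that $g=\ell$ on $L\setminus C^+$. With $K=K(L,S)$,

$$I(X_T;X_S)\le I(X_T;X_K)=\sum_{v\in K}t_v,\qquad t_v=I(X_T;X_v\mid X_{K_{<v}}).$$

If $v^+\in L$, then $t_v\le H(X_v\mid X_{K_{<v}})\le g(v^+)$, because $C\subseteq K$.

If $v\in U(L,S)$, then $v^+\notin L$, and Lemma A1 gives

$$\begin{aligned}
t_v&\le I(X_T,X_{<v};X_v\mid X_{K_{<v}})\\
&=I(X_v;X_{<v}\mid X_{K_{<v}})+r(v)\\
&\le g(L\cap\{v^-\})+r(v).
\end{aligned}$$

Summing over $v\in K$ proves the claim. ∎

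**Lemma A3 (Codes Realize Flows; after [16]).** Let $r,g$ be integral, and let $\mathcal S$ be a family of at most $q$ vertex sets. There is a linear model over $\mathbb F_q$ with $X_v\in\mathbb F_q^{\,g(v^+)}$ such that, in units of $\log q$,

$$\ell\le g,\qquad H(X_V)\le r(V),\qquad H(X_S)\ge f_S(r,g)\quad(S\in\mathcal S).$$

*Proof.* Let the $Z_v\in\mathbb F_q^{\,r(v)}$ be independent and uniform. Give each gate $\gamma$ exactly $g(\gamma)$ slots.

For each $S\in\mathcal S$, split an integral maximum flow into unit routes. Assign to each unit route a coordinate of $Z_v$ at its start $v$, and one slot in each gate it visits. The capacities allow us to do this so that routes for the same $S$ share no coordinate and no slot.

We fill the slots with linear forms in $Z$, following a topological order of the gates. The *current form* of a route is the form in its last filled slot, or its assigned coordinate if no slot is filled. We maintain the invariant that, for each $S$, the current forms of its routes are linearly independent. This holds initially.

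An unused slot receives zero. A used slot lies on at most one route for each $S$. Let $W$ be the span of the current forms of the routes through this slot. For each $S$ using the slot, the current forms of its *other* routes span a space that meets $W$ in a proper subspace, by the invariant.

A union of at most $q$ proper subspaces of $W$ has at most $q(|W|/q-1)+1<|W|$ elements. Fill the slot with a form in $W$ outside this union. The invariant is preserved.

Let $Y_v$ and $X_v$ be the contents of $v^-$ and $v^+$. By construction, $Y_v$ is linear in $X_{\mathrm{pa}(v)}$, and $X_v$ is linear in $(Y_v,Z_v)$. So this is a linear model, with $H(X_v)\le g(v^+)$ and $H(X_V)\le r(V)$. Since $Z_v$ is independent of the parents,

$$I(X_v;X_{\mathrm{pa}(v)})\le I(Y_v;X_{\mathrm{pa}(v)}\mid Z_v)\le g(v^-).$$

At the end, the current forms for $S$ are $f_S(r,g)$ linearly independent coordinates of $X_S$. ∎

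### A2 Proof for Theorem 4.2

**Part 1.** Fix a separator $(L,R)$. Let $K=K(L,A\cup C)$ and $K'=K(R,B\cup C)$. Both sets contain $C$.

Process the vertices in order. Just before $v$ is processed, put

$$M=X_{K_{<v}},\quad M'=X_{K'_{<v}},\quad D=X_{C_{<v}},\quad \Phi=I(M;M'\mid D).$$

Initially $\Phi=0$. After the last vertex, $\Phi\ge I(X_A;X_B\mid X_C)$. It suffices to show that processing $v$ increases $\Phi$ by at most

$$n_{L,R}(v^-)\ell(v^-)+n_{L,R}(v^+)\ell(v^+).\tag{3}$$

Write $\lambda_v=\ell(L\cap\{v^-,v^+\})$. Since $M$ contains $D$, Lemma A1 gives, for $v\in K$,

$$I(M,X_v;M'\mid D)=\Phi+I(X_v;M'\mid M)\le\Phi+\lambda_v.\tag{4}$$

The symmetric statement holds for $v\in K'$. If $v$ lies in neither set, $\Phi$ does not change. If it lies in exactly one, then $v\notin C$, and (4) or its mirror image gives the bound (3).

Now let $v\in K\cap K'$. The separator property forces $v^+\in L\cup R$. By symmetry, assume $v^+\in R$.

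- If $v\notin C$, the new value is
 $$I(M,X_v;M',X_v\mid D)\le I(M,X_v;M'\mid D)+H(X_v)\le\Phi+\lambda_v+\ell(v^+).$$
 Here (3) is at least $\lambda_v+\ell(v^+)$.
- If $v\in C$, the new value is
 $$I(M;M'\mid D,X_v)\le I(M,X_v;M'\mid D)\le\Phi+\lambda_v.$$
 Here $\mathbf 1_R(v^+)$ cancels $\mathbf 1_{C^+}(v^+)$, so (3) is at least $\lambda_v$.

Summing over $v$ and minimizing over separators proves Part 1.

**Part 2.** First let $b$ be finite. Take a reversed copy and a forward copy of the gate graph, both with vertex capacities $b$. For each $v$, add an arc from the reversed copy of $v^+$ to its forward copy.

Consider paths from $(A\cup C)^+$ in the reversed copy to $(B\cup C)^+$ in the forward copy. Each is a pair of routes from a common vertex, one to $A\cup C$ and one to $B\cup C$. The vertex cuts are therefore exactly the separators. Hence there is an integral flow of value

$$N=\min_{(L,R)}\big[b(L)+b(R)\big]=\tau(b)+b(C^+).$$

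This identity also computes $\tau(b)$.

Let $r(v)$ be the amount of flow that crosses between the copies at $v$. Then

$$r(V)=f_{A\cup C}(r,b)=f_{B\cup C}(r,b)=N.$$

Apply Lemma A3 with $q=2$ and $g=b$. The resulting model respects the budgets and has

$$H(X_{A\cup C})=H(X_{B\cup C})=H(X_{A\cup B\cup C})=N.$$

Consequently,

$$I(X_A;X_B\mid X_C)=N-H(X_C)\ge N-b(C^+)=\tau(b).$$

Part 1 gives equality.

If $b$ has infinite entries, replace them by an integer $J$ to obtain $b_J$. The multiplicities $n_{L,R}$ are nonnegative integers, so $\min\{J,\tau(b)\}\le\tau(b_J)\le\tau(b)$. Taking $J$ large proves the remaining cases. For computing $\tau(b)$, any $J$ above twice the sum of the finite budgets suffices. ∎

### A3 Proof for Theorem 4.5

Statement 1 clearly implies Statement 2. Below, write $w'=w+\theta\mathbf 1_{C^+}$.

**Statement 3 implies Statement 1.** Take $r,g$ from Lemma A2, and let $\phi_j$ be a maximum flow to $S_j$. Multiply Condition 4.4(i) by $\phi_j(p)$ and sum over routes. The capacity constraints give

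$$\alpha_jI(X_T;X_{S_j})\le\alpha_j|\phi_j|\le\langle x_j,r\rangle+\langle y_j,g\rangle .$$

Sum over $j=0,\dots,m$ and use (ii) and (iii):

$$\alpha_0H(X_T)+\sum_{j\ge1}\alpha_jI(X_T;X_{S_j})\le(\beta+\alpha_0)\,r(V)+\theta g(C^+)+\langle w,g\rangle .$$

Since $r(V)=H(X_T)$, $g(C^+)=H(X_C)$ and $g\le\ell$, inequality (1) follows.

**Statement 2 implies Statement 3.** Consider the linear program in nonnegative variables $r,g,\phi_0,\dots,\phi_m$ that maximizes

$$\sum_{j\ge1}\alpha_j|\phi_j|-\beta\, r(V)-\langle w',g\rangle .\tag{5}$$

Its constraints say that each $\phi_j$ is a flow to $S_j$ with capacities $(r,g)$, and that $r(V)\le|\phi_0|$.

Attach multipliers $x_j(v)$ to the source constraints, $y_j(\gamma)$ to the gate constraints, and $\alpha_0$ to the last constraint. The dual constraints for $\phi_j(p)$, $r(v)$ and $g(\gamma)$ are exactly (i), (ii) and (iii).

Suppose Condition 4.4 fails. By Farkas' lemma, (5) is positive at some feasible point. The feasible set is a rational polyhedral cone, so we may take this point to be integral.

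Apply Lemma A3 to $S_0,\dots,S_m$, which is allowed because $m+1\le q$. Measure information in units of $\log q$. We have

$$r(V)\le|\phi_0|\le H(X_T)\le H(X_V)\le r(V).$$

Thus $H(X_T)=r(V)$, and $X_T$ determines every variable. It follows that $I(X_T;X_{S_j})=H(X_{S_j})\ge|\phi_j|$. Also $H(X_C)\le g(C^+)$ and $\ell\le g$. Since (5) is positive, this linear model violates (1).

**Size of the program.** Introduce variables $d_j(\gamma)$ and replace (i) by

$$\begin{aligned}
d_j(\gamma)&\le y_j(\gamma) &&\text{for }\gamma\in S_j^+,\\
d_j(\gamma)&\le y_j(\gamma)+d_j(\gamma') &&\text{for each arc }\gamma\to\gamma',\\
\alpha_j&\le x_j(v)+d_j(v^+) &&\text{for } v\in V.
\end{aligned}$$

Summing along a route shows that these constraints imply (i). Conversely, suppose (i) holds. Let $d_j(\gamma)$ be the minimum of $\alpha_j$ and the least $y_j$-weight of a path from $\gamma$ to $S_j^+$. This choice satisfies all three constraints. ∎

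### A4 Proof for Corollary 5.1

For $L\subseteq C^+$, stopping each route at its first vertex in $C$ shows that

$$U(L,A\cup C)=\bigcup\big\{\mathrm{an}_C(s):\ s\in A,\text{ or } s\in C \text{ and } s^+\notin L\big\}.\tag{6}$$

The same identity holds with $B$ in place of $A$.

**Upper bound.** For $c\in C$, let $\delta(c)$ be the least $i$ for which there is a chain $a\sim c_1\sim\dots\sim c_i=c$ with $a\in A$ and $c_1,\dots,c_i\in C$. Put $\delta(c)=\infty$ if there is no such chain. For $i=1,\dots,k$, define

$$L_i=\{c^+:\delta(c)\ge i\},\qquad R_i=\{c^+:\delta(c)\le i\}.$$

By the definitions of $\delta$ and $k$, no element of $A\cup\{c:\delta(c)<i\}$ is related by $\sim$ to an element of $B\cup\{c:\delta(c)>i\}$. Hence (6) shows that $(L_i,R_i)$ is a separator.

Take $T=A\cup C$, $S_1=B\cup C$, $\alpha_0=\alpha_1=1$ and $\beta=0$. For each $i$, the prices

$$x_0=\mathbf 1_{U(L_i,T)},\quad y_0=\mathbf 1_{L_i},\quad x_1=\mathbf 1_{U(R_i,S_1)},\quad y_1=\mathbf 1_{R_i}$$

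satisfy (i) and (ii). Each gate of $C^+$ lies in both $L_i$ and $R_i$ for at most one $i$. The average of these prices over $i$ therefore satisfies (iii) with $w=0$ and $\theta=1+1/k$.

Theorem 4.5 gives $I(X_{A\cup C};X_{B\cup C})\le(1+1/k)H(X_C)$. Subtracting $H(X_C)$ proves the inequality.

**Optimality.** Fix a shortest chain $a\sim c_1\sim\dots\sim c_k\sim a'$. Give each $c_i^+$ budget 1, the other gates of $C^+$ budget 0, and all remaining gates budget $\infty$.

Suppose a separator $(L,R)$ has cost zero. Then $L,R\subseteq C^+$, and each $c_i^+$ lies in exactly one of them. By (6), the relation $a\sim c_1$ forces $c_1^+\in R$, so $c_1^+\notin L$. Repeating this along the chain gives $c_k^+\notin L$. Now $c_k\sim a'$ contradicts the separator property.

Therefore $\tau(b)\ge1$. Theorem 4.2 supplies a model with $I(X_A;X_B\mid X_C)\ge1$ and $H(X_C)\le k$. ∎

### A5 Proof for Theorem 6.2

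On standard Borel spaces, we may realize the model as $X_v=F_v(X_{\mathrm{pa}(v)},\varepsilon_v)$ with independent noises $\varepsilon_v$. Let $X^{L=l}$ solve these equations when the equations for $L$ are replaced by the constant $l$. Define $X^{R=l'}$ in the same way.

By induction along the topological order, $X^{L=l}=X$ on the event $X_L=l$. Moreover, $X_A^{L=l}$ depends only on the noises indexed by $U(L^+,A)$. Likewise, $X_B^{R=l'}$ depends only on those indexed by $U(R^+,B)$. These two index sets are disjoint by t-separation. Hence, for measurable sets $E_1$ and $E_2$,

$$P(X_A\in E_1,\,X_B\in E_2,\,X_L=l,\,X_R=l')\le P(X_A^{L=l}\in E_1)\,P(X_B^{R=l'}\in E_2).$$

Let $Q$ be the uniform average over $l$ of the laws of $X_A^{L=l}$, and define $Q'$ similarly. Summing over $l$ and $l'$ proves the domination on rectangles. It extends to all measurable sets by the monotone class theorem.

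For binary models, a smallest t-separator gives the constant $2^t$ by [8]. Conversely, $P_{X_A,X_B}\le N\,Q\otimes Q'$ implies

$$I(X_A;X_B)\le D_{\mathrm{KL}}(P_{X_A,X_B}\,\|\,Q\otimes Q')\le\log N.$$

Theorem 4.2 provides a binary model with $I(X_A;X_B)=t$, so $N\ge2^t$. ∎
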